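# Abuse-Proof Bailouts in Financial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of banks with default costs. A central bank wants to minimize the welfare loss, which is the total default loss plus $\lambda$ times its own losses. Egressy and Wattenhofer showed that banks can exploit the optimal policy by signing new contracts, and asked for policies without this flaw. We give a deterministic polynomial-time rule under which no group of banks that would survive anyway can all gain from a deal among themselves. If no bank owes money to the central bank, its welfare loss is at most $\lambda+2$ times the optimum, whatever the network and the default cost parameter $\beta<1$. No deterministic rule that has this property and pays only exact shortfalls achieves a smaller factor, even with unlimited computation. With senior debts to the central bank and $\lambda\ge1$, we obtain the factor $3\lambda(1+\beta)/(1-\beta)$, which has the optimal order in $\lambda$ for every fixed $\beta$.

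## 1 Introduction

A central bank often rescues an institution because of what its failure would do to its creditors. This gives the creditors a way to force a rescue: they can make themselves fragile. Figure 1 shows an example.

```
   u [8] ---10---> v [6] ---10---> z [0]          w [0]
```

**Figure 1.** Arrows are debts and brackets are cash. A defaulting bank loses half its assets, and public money has weight $\lambda=3$. Letting $u$ fail costs $4$ and leaves $v$ solvent with value $0$. Saving $u$ costs $3\cdot2=6$, so doing nothing is optimal. Now let $v$ hand $5$ to $w$. Doing nothing then ruins $v$ as well and costs $6.5$, so the optimal policy saves $u$. Bank $v$ ends with $1$ and bank $w$ with $5$. Both have gained, and the central bank pays.

Egressy and Wattenhofer [EW21] exhibited this kind of abuse. They also proved that minimizing welfare loss is NP-hard when $\lambda\ge1$ and the central bank is a senior creditor. They left two problems open: to approximate optimal bailouts efficiently, and to design bailouts that do not invite abuse. The two goals appear to conflict. A good bailout must respond to contagion, and the threat of contagion is what banks can manufacture.

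We show that one rule meets both goals. In the *clock rule*, each bank in trouble earns credit in proportion to its shortfall. A group of banks is left to fail once its credit covers a multiple of its default loss. At a fixed deadline, all remaining banks are saved. Roughly speaking, a bank can affect who fails only by failing itself.

We call a rule *abuse-proof* if no group of banks that would survive anyway can make a deal that strictly benefits every member. The clock rule satisfies more. Any deal that benefits all its members saves one of them from default, causes no new default, and hurts no other bank. Such private rescues cannot be ruled out as well without losing every approximation guarantee. Table 1 lists the results.

| Senior debts | Rules | Welfare loss / optimum | |
|---|---|---|---|
| no | clock rule | $\le\lambda+2$ | Theorem 8 |
| yes, $\lambda\ge1$ | clock rule | $\le3\lambda\frac{1+\beta}{1-\beta}$ | Theorem 8 |
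| no | deterministic, abuse-proof, exact bailouts | $\ge\lambda+2$ | Theorem 11 |
| no | deterministic, abuse-proof, any injections | $\ge\lambda/4$ | Theorem 11 |
| no | randomized, no profitable deal at all | unbounded | Theorem 12 |

**Table 1.** All bounds hold for every $\beta\in[0,1)$. The clock rule is abuse-proof on all networks (Theorem 10). The lower bounds need no complexity assumption.

## 2 Literature Review

The clearing model is that of Eisenberg and Noe [EN01], with the default costs of Rogers and Veraart [RV13]. The welfare loss objective goes back to Bernard, Capponi and Stiglitz [BCS22], who study when banks will contribute to a rescue. We use it in the form given in [EW21], the closest earlier work.

Algorithmic work on bailouts has mostly treated other objectives. Jackson and Pernoud [JP20] show that the cheapest bailout ensuring systemic solvency is NP-hard to find. Papachristou and Kleinberg [PK21] approximate discrete bailouts on a budget, with ratios that depend on the network. Klages-Mundt and Minca [KM21] prove inapproximability in a cross-holdings model, and give a greedy guarantee when failure thresholds are random. Dasaratha, Venkatesh and Vohra [DVV24] treat large random networks.

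On the strategic side, Papp and Wattenhofer [PW20] show that banks can gain by changing the network. Kanellopoulos, Kyropoulou and Zhou [KKZ22] study games in which banks forgive debts, with and without bailouts. To our knowledge, no published rule is proved to resist the abuse of [EW21] while approximating the optimal welfare loss.

We borrow several ideas from outside finance. The clock is a primal-dual algorithm, related to those for knapsack-cover inequalities [CFLP00, CS15] and for covering with submodular costs [IN09]. Acyclic mechanisms [MRS09] and deferred-acceptance auctions [MS20] show that irrevocable, clock-like procedures resist deviations that must strictly benefit a whole group. Our lower bound adapts the break-even argument for ski rental [KMRS88]. What makes these ideas apply here is a pair of facts about clearing, Lemmas 4 and 5.

## 3 Preliminaries

A *financial network* $G$ has a set $N$ of banks. Bank $u$ has cash $x_u\ge0$, owes $l_{u,v}\ge0$ to bank $v\ne u$, and owes a *senior debt* $s_u\ge0$ to the central bank. Let $L_u=\sum_v l_{u,v}$ and $\pi_{u,v}=l_{u,v}/L_u$, with $\pi_{u,v}=0$ if $L_u=0$. We write $y(E)=\sum_{u\in E}y_u$ and $y^+=\max\{y,0\}$. Throughout, $\beta\in[0,1)$ and $\lambda>0$. Statements about running time assume rational data.

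The central bank injects $b_u\ge0$ into each bank $u$. If each bank $v$ pays a total of $q_v$ to other banks, then $u$ has assets
$$a_u=x_u+b_u+\sum_v\pi_{v,u}q_v. \tag{1}$$
If $a_u\ge L_u+s_u$, then $u$ is *solvent* and pays all its debts. Otherwise it *defaults* and $(1-\beta)a_u$ is lost. It then pays $R_u=\min\{\beta a_u,s_u\}$ to the central bank and $q_u=\beta a_u-R_u$ to the other banks. These equations are monotone, and we always take their greatest solution. The *market value* of $u$ is $V_u=(a_u-L_u-s_u)^+$.

**Definition 1 (Welfare Loss).** If the injections $b$ lead to the default set $D$, the welfare loss is
$$WL=(1-\beta)\,a(D)+\lambda\big(s(D)-R(D)+b(N)\big).$$
We write $OPT$ for its infimum over all $b\ge0$.

A *bailout rule* maps each network to injections. It is *exact* if every bank that receives money ends up solvent with market value $0$.

Our rule works by *guaranteeing* a set $S$ of banks. We clear the network with the banks of $S$ paying in full regardless of their assets, and then give each of them what it lacks. The resulting payments solve the clearing equations for these injections. They are the greatest solution, because the equations with the guarantee dominate the ordinary ones. So a guarantee is an exact bailout.

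**Definition 2 (Deal, Abuse).** A *deal* by a set $C\subseteq N$ turns $G$ into a network $G'$ by redistributing cash within $C$ and changing the debts between members of $C$ in any way. Under a given rule, the deal is *profitable* if every member has a strictly higher market value in $G'$ than in $G$. It is an *abuse* if it is profitable and no member defaults under the rule in $G$. A rule that admits no abuse is *abuse-proof*.

Figure 1 and the example in [EW21] are abuses of the optimal rule. Note that the members may be banks that survive in $G$ only because they are bailed out. Section 8 explains why the definition cannot be made much broader.

## 4 Choosing Who Fails

We first estimate the cost of letting a set $D$ fail and saving everyone else. Define the *planned assets* $\hat a(D)$ by
$$\hat a_u=x_u+\sum_v\pi_{v,u}\hat q_v,\qquad \hat q_v=\begin{cases}L_v&v\notin D,\\ \min\{L_v,\beta\hat a_v\}&v\in D.\end{cases}$$
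In this estimate the central bank writes off its claims on $D$. The equations define a monotone $\beta$-contraction in the $\ell_1$ norm. So $\hat a(D)$ is unique, and it is nonincreasing in $D$.

The planned *shortfall* of a bank $u\notin D$, the planned *spend* and the planned *default loss* are
$$\Delta_u(D)=\big(L_u+s_u-\hat a_u(D)\big)^+,\qquad B(D)=\sum_{u\notin D}\Delta_u(D),\qquad H(D)=(1-\beta)\sum_{u\in D}\hat a_u(D).$$
Each shortfall is nondecreasing in $D$. The next lemma compares the plan with a real outcome.

**Lemma 3.** Let $a$ satisfy (1), where $q_v=L_v$ for $v\notin D$, and $q_v=\beta a_v-R_v\le L_v$ for $v\in D$. Write $\hat a=\hat a(D)$. Then
$$(1-\beta)\sum_{u\in D}(\hat a_u-a_u)^++\sum_{u\notin D}(\hat a_u-a_u)^+\le R(D), \tag{2}$$
$$(1-\beta)\sum_{u\in D}(a_u-\hat a_u)^++\sum_{u\notin D}(a_u-\hat a_u)^+\le b(N). \tag{3}$$

*Proof sketch.* The two systems differ only by the senior payments and the injections. A bank in $D$ passes on at most a $\beta$ share of any difference, and other banks pass on none. See Appendix A. ∎

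Neither $B$ nor $H$ is monotone, but their difference is.

**Lemma 4.** $B(D)-H(D)$ is nonincreasing in $D$.

*Proof.* Summing the defining equations gives $x(N)=\sum_u(\hat a_u-\hat q_u)$. For $u\notin D$, the summand equals $\max\{\hat a_u-L_u,s_u\}-\Delta_u(D)$. For $u\in D$, it equals $(1-\beta)\hat a_u+(\beta\hat a_u-L_u)^+$. Hence
$$B(D)-H(D)=-x(N)+\sum_{u\notin D}\max\{\hat a_u-L_u,s_u\}+\sum_{u\in D}(\beta\hat a_u-L_u)^+.$$
When $D$ grows, no $\hat a_u$ increases. Moving a bank from the first sum to the second does not increase its term either. ∎

**Lemma 5.** $H$ is submodular: $H(A\cup D)+H(A\cap D)\le H(A)+H(D)$ for all $A,D\subseteq N$.

*Proof.* Let $\mathcal K$ be the class of nonnegative, nondecreasing, supermodular set functions. It is closed under nonnegative linear combinations and limits. We need two further standard closure properties (see [Top98]). Let $f\in\mathcal K$.

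- For any constant $c$, we have $(f+c)^+\in\mathcal K$. Indeed, the interval $[f(A),f(A\cup D)]$ is at least as long as $[f(A\cap D),f(D)]$ and starts no earlier. A convex nondecreasing function therefore grows at least as much on the first.
- The function $D\mapsto\mathbf 1[u\in D]f(D)$ is in $\mathcal K$. If $u$ lies in exactly one of $A$ and $D$, supermodularity reduces to the monotonicity of $f$. The other cases are immediate.

Let $I_u=x_u+\sum_v l_{v,u}$, and let $\ell_u(D)=L_u-\hat q_u$ be the unpaid debt of $u$. Then $\hat a_u=I_u-\sum_v\pi_{v,u}\ell_v$, and
$$\ell_u(D)=\mathbf 1[u\in D]\Big(L_u-\beta I_u+\beta\sum_v\pi_{v,u}\ell_v(D)\Big)^+.$$
Iterating this contraction from $\ell=0$ stays within $\mathcal K$, so every $\ell_u$ is in $\mathcal K$. Finally,
$$\frac{H(D)}{1-\beta}=I(D)-\sum_{u,v}\pi_{v,u}\mathbf 1[u\in D]\,\ell_v(D)$$
is an additive function minus a supermodular one. ∎

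## 5 Bailouts on a Clock

The rule has one parameter, a deadline $\mu>0$. Put
$$M(D)=H(D)+\mu\,s(D),\qquad M(E\mid A)=M(A\cup E)-M(A),\qquad P(t)=1+\mu-t.$$
The function $M$ is nonnegative and submodular, with $M(\emptyset)=0$. By Lemma 4, $B-M$ is nonincreasing.

The rule keeps a time $t$, a set $A$ of abandoned banks, and a *credit* $c_u$ for each bank. For $E\subseteq N\setminus A$, let
$$\varphi(E)=P(t)\,M(E\mid A)-c(E).$$
A bank $u\notin A$ is *short* if $\Delta_u(A)>0$. A set $E$ is *ripe* if $\varphi(E)=0$ and $E$ contains a short bank.

**Definition 6 (Clock Rule).** Start with $t=0$, $A=\emptyset$ and $c=0$. Repeat the first step that applies.

1. If there is a ripe set, add an inclusion-minimal ripe set to $A$. Break ties in any fixed way.
2. If $t<\mu$, let time run until a set is ripe or $t=\mu$. Meanwhile each $u\notin A$ earns credit at rate $\Delta_u(A)$.
3. Stop and guarantee $N\setminus A$.

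Take $\mu=3$ in Figure 1. The credit $2t$ of bank $u$ reaches $(4-t)\cdot4$ at $t=8/3$, with or without the deal. So $u$ fails in both networks, and $v$ gains nothing.

At all times we have the invariant
$$\varphi(E)\ge0\quad\text{for all }E\subseteq N\setminus A. \tag{4}$$
It holds initially. After a ripe set $E$ is added, the new value of $\varphi(F)$ is the old value of $\varphi(E\cup F)$, so step 1 preserves it. In step 2, time stops as soon as $\varphi$ reaches $0$ on a set with a short bank. A set without a short bank has no credit, since shortfalls only grow, so $\varphi$ keeps its sign on that set.

We write $A_t$ for the abandoned set after all additions at time $t$.

**Lemma 7.** The clock rule runs in polynomial time, and the banks that default under it are exactly those in $A_\mu$.

*Proof.* There are at most $|N|$ additions, and each is found by submodular minimization. Appendix B gives the details.

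Let $D\subseteq A_\mu$ be the real default set. Apply (3) with $b=0$ to the assets before the central bank pays. This gives $a\le\hat a(D)$. The banks in $A_\mu\setminus D$ are solvent without an injection, so $\Delta_u(D)=0$ for all of them.

Suppose $D\neq A_\mu$. Consider the first step that adds a set $E\not\subseteq D$, and let $A\subseteq D$ be the abandoned set before it. Put $E_0=E\cap D$ and $Q=E\setminus D$. The banks in $Q$ have no shortfall under any subset of $D$. So they are not short, they have no credit, and $B(A\cup E)\ge B(A\cup E_0)$. Since $B-M$ is nonincreasing, $M(A\cup E)\ge M(A\cup E_0)$. Hence $\varphi(E_0)\le\varphi(E)=0$, and equality holds by (4). The short banks of $E$ lie in $E_0$, so $E_0$ is ripe. This contradicts the minimality of $E$. ∎

## 6 Bounding Welfare Loss

**Theorem 8.** Consider any financial network and any $\beta\in[0,1)$.

(a) If there are no senior debts, the clock rule with $\mu=\lambda$ has $WL\le(\lambda+2)\,OPT$.

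(b) With arbitrary senior debts and $\lambda\ge1$, the clock rule with $\mu=1$ has $WL\le3\lambda\frac{1+\beta}{1-\beta}\,OPT$.

*Proof.* Let $A=A_\mu$. Let $t_u$ be the time at which $u$ is abandoned, with $t_u=\mu$ for $u\notin A$. From the final credits define $z_u=c_u/P(t_u)\ge0$, so that
$$c_u-(\mu-t_u)z_u=z_u. \tag{5}$$
We compare both the rule and the optimum with $z(N)$.

*Step 1: $z(A_t)=M(A_t)$ for all $t$, and $z(D)\le M(D)$ for all $D$.*

Let $E_1,\dots,E_k$ be the added sets in order. Let $E_{k+1}=N\setminus A$, and let $U_j=E_1\cup\dots\cup E_{j-1}$. Ripeness gives $z(E_j)=M(E_j\mid U_j)$ for $j\le k$, which proves the first claim. For the second, use submodularity, and then (4) at each addition and at the end:
$$M(D)=\sum_{j=1}^{k+1}M(D\cap E_j\mid D\cap U_j)\ge\sum_{j=1}^{k+1}M(D\cap E_j\mid U_j)\ge z(D).$$

*Step 2: $z(N)\le M(D)+\mu B(D)$ for all $D$.*

For every $t$,
$$\begin{aligned}
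B(D)&\ge B(A_t\cup D)+M(D)-M(A_t\cup D)\\
&\ge\sum_{u\notin A_t\cup D}\Delta_u(A_t)+M(A_t\cap D)-M(A_t)\\
&\ge\sum_{u\notin A_t\cup D}\Delta_u(A_t)-z(A_t\setminus D).
\end{aligned}$$
The first line holds because $B-M$ is nonincreasing. The second uses the monotonicity of shortfalls and the submodularity of $M$. The third is Step 1. Integrating over $[0,\mu]$ and using (5) gives $\mu B(D)\ge z(N\setminus D)$. Now add $M(D)\ge z(D)$.

*Step 3: $M(A)+\mu B(A)\le(\mu+2)\,z(N)$.*

We have $M(A)=z(A)\le z(N)$. Since $A_t\subseteq A$, equation (5) also gives
$$\mu\big(B(A)-M(A)\big)\le\int_0^\mu\big(B(A_t)-z(A_t)\big)\,dt=z(N).$$
Add $1+\mu$ times the first inequality to the second.

*Step 4: the real loss of the rule.*

By Lemma 7, the real default set is $A$. Apply Lemma 3 with $b=0$ to the assets before the central bank pays. By (3), the real default loss is at most $H(A)$. By (2), the real spend is at most $B(A)+R(A)$. The unpaid senior debt is $s(A)-R(A)$. So
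$$WL\le H(A)+\lambda\big(s(A)+B(A)\big).$$
For $\mu\le\lambda$, this is at most $\frac\lambda\mu\big(M(A)+\mu B(A)\big)$.

*Step 5: the real loss of any other policy.*

Take any injections $b$, with assets $a$, senior payments $R$ and default set $D$. Let $h=(1-\beta)a(D)$ and $\delta=s(D)-R(D)$. By (2), $H(D)\le h+R(D)$. Banks outside $D$ are solvent, so $\Delta_u(D)\le(a_u-\hat a_u(D))^+$, and (3) gives $B(D)\le b(N)$. Therefore
$$M(D)+\mu B(D)\le h+\mu\big(\delta+b(N)\big)+(1+\mu)R(D).$$

Combining Steps 2 to 5, for $\mu\le\lambda$ the rule satisfies
$$WL\le\frac{\lambda(\mu+2)}{\mu}\Big(h+\mu\big(\delta+b(N)\big)+(1+\mu)R(D)\Big).$$
For (a), put $\mu=\lambda$ and $R(D)=0$. For (b), put $\mu=1$ and use $R(D)\le\beta a(D)=\beta h/(1-\beta)$. Taking the infimum over $b$ completes the proof. ∎

## 7 Preventing Abuse

Let $G'$ arise from $G$ through a deal by $C$. Run the clock on both networks with the same deadline, and mark the run on $G'$ with primes. A deal does not change senior debts, so the central bank may choose $\mu$ as in Theorem 8.

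**Lemma 9.** If $A'_\mu\cap C=\emptyset$, then $A'_\mu\subseteq A_\mu$.

*Proof.* Let $D$ be a set that avoids $C$. In the plan for $D$, the members of $C$ pay their outside debts in full, and the deal has not changed these debts. So $M(D)$, and $\Delta_u(D)$ for $u\notin C$, are the same in both networks.

We claim that every set added by the run on $G'$ at a time $t$ lies in $A_t$. Suppose not, and take the first violation: at time $t$, a set $E\not\subseteq A_t$ is added to $A'\subseteq A_t$. Put $E_0=E\cap A_t$ and $Q=E\setminus A_t$. The sets $A'$ and $E$ avoid $C$.

At all times $\tau<t$ we have $A'_\tau\subseteq A_\tau$. So $c_u\ge c'_u$ at time $t$ for all $u\in Q$. Let $\varphi$ refer to the run on $G$ after all its additions at time $t$. By (4) in both runs and submodularity,
$$0\le\varphi(Q)=P(t)M(Q\mid A_t)-c(Q)\le P(t)M(Q\mid A'\cup E_0)-c'(Q)=\varphi'(E)-\varphi'(E_0)\le0.$$
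Hence $\varphi(Q)=0$ and $\varphi'(E_0)=0$.

The run on $G$ has no ripe set left at time $t$, so no bank of $Q$ is short under $A_t$. Then none is short under $A'\subseteq A_t$. The short banks of $E$ therefore lie in $E_0$, and $E_0$ is ripe in $G'$. This contradicts the minimality of $E$. ∎

**Theorem 10.** For every deadline $\mu$, the clock rule is abuse-proof on all networks, with or without senior debts. Moreover, every profitable deal saves one of its members from default, causes no new default, and lowers the market value of no bank in $N$.

*Proof.* Let the deal be profitable. All members have positive value in $G'$, so they are solvent there. Lemma 7 gives $A'_\mu\cap C=\emptyset$, and Lemma 9 gives $A'_\mu\subseteq A_\mu$. So there is no new default.

For banks outside $C$, the outcome in $G'$ is the one obtained by guaranteeing $N\setminus A'_\mu$ in $G$. Enlarging the guaranteed set cannot lower any payment, so none of these banks loses value.

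Suppose now that no member defaults in $G$. The reverse of a deal is a deal, so Lemma 9 also gives $A_\mu\subseteq A'_\mu$. The same set is then guaranteed in both networks, and it contains $C$. Hence all payments between $C$ and the rest of the system are unchanged.

Let $y_u$ be the assets minus the debts of $u$ before the central bank pays, so that $V_u=y_u^+$. Debts within $C$ are paid in full and cancel in the sum, so $y'(C)=y(C)$. But profitability gives $y'_u=V'_u>V_u\ge y_u$ for every $u\in C$, a contradiction. ∎

## 8 The Price of Preventing Abuse

The factor $\lambda+2$ comes from incentives, and more computation would not reduce it.

**Theorem 11.** Let $\beta\in[0,1)$ and $\lambda>0$. Suppose a deterministic abuse-proof rule has $WL\le\rho\cdot OPT$ on all networks without senior debts.

(a) If the rule is exact, then $\rho\ge\lambda+2$.

(b) In any case, $\rho\ge\lambda/4$.

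The proof uses only a chain of debts and deals consisting of one payment between two banks. The rule has to stop the cascade somewhere. Abuse-proofness forces it to pay even when the next bank could have absorbed the loss.

*Proof.* Choose positive numbers $m_0\le m_1\le\cdots$ and $r_0,r_1,\dots$ such that
$$e_j:=m_{j-1}+r_{j-1}-r_j>0\quad\text{for }j\ge1.$$
Put $h_k=m_0+\dots+m_{k-1}$ and $m_{-1}=0$. Take $n$ with $h_{n-1}>\rho\lambda r_0$.

Build a chain of banks $0,\dots,n$. Bank $j<n$ has cash $(m_j-\beta m_{j-1})/(1-\beta)$ and owes $m_j/(1-\beta)+r_j$ to bank $j+1$. Bank $n$ has no cash and no debts. For $j<n$, we have:

- If all earlier banks default unaided, bank $j$ has assets $m_j/(1-\beta)$. Its shortfall is $r_j$, and its default would destroy $m_j$.
- If bank $j-1$ is solvent, then bank $j$ is solvent with value at least $e_j$.

For $I\subseteq\{1,\dots,n-1\}$, form the network $G_I$ by giving each bank $j\in I$ an extra cash reserve $r_j$. The other reserves $r_j$, for $1\le j<n$, are held by an isolated bank $w$. Let $k(I)$ be the first solvent bank of the chain under the rule. With $\min\emptyset=n$, we have
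$$k(I)\le\min I,\qquad OPT(G_I)\le\min\{\lambda r_0,\ h_{\min I}\}.$$

Write $k=k(I)$. The default loss in $G_I$ is at least $h_k$. An injected unit adds at most one unit to the assets of bank $k$. So if $k<\min I$, the rule spends at least $r_k$, and
$$WL(G_I)\ge h_k+\lambda r_k. \tag{6}$$
By the choice of $n$, we have $k_0:=k(\emptyset)\le n-2$.

Among all $I$ with $k(I)<\min I$ and $k(I)\le k_0$, choose one with the smallest $\min I$. The empty set qualifies, so such an $I$ exists. Let $k=k(I)$ and $v=k+1\le n-1$.

*Case 1: $v=\min I$.* Then (6) gives
$$h_k+\lambda r_k\le\rho\,h_{k+1}. \tag{7}$$

*Case 2: $v<\min I$.* By the choice of $I$, the first solvent bank in $G_{I\cup\{v\}}$ is $v$. Let $\sigma$ be the rule's spend in that network. Both $v$ and $w$ are solvent there. The value of $v$ is at most $\sigma$, and the value of $w$ is at most its cash plus $\sigma$.

Now let $v$ hand its reserve to $w$. This produces $G_I$, where bank $k$ is solvent. So $v$ has value at least $e_v$, and $w$ has $r_v$ more cash. This deal is an abuse unless $\sigma\ge\min\{e_v,r_v\}$. Hence
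$$\lambda\min\{e_{k+1},r_{k+1}\}\le\rho\,h_{k+1}. \tag{8}$$
An exact rule has $\sigma=0$, because the banks before $v$ default and all others are solvent unaided. So Case 2 cannot occur for an exact rule.

For (a), take $0<\varepsilon<\lambda/(1+\lambda)$, $m_j=\varepsilon$ and $r_j=1+j(\varepsilon-\varepsilon^2)$. Then $e_j=\varepsilon^2$. The quantity
$$h_k+\lambda r_k=\lambda+(1+\lambda-\lambda\varepsilon)k\varepsilon$$
increases with $k$. Since $k\le k_0$, inequality (6) for $G_\emptyset$ shows that it is at most $\rho\lambda$. Let $y=\min\{\lambda,(k+1)\varepsilon\}$. Together with (7), we get
$$\rho\,y\ge h_k+\lambda r_k\ge\lambda-(1+\lambda)\varepsilon+(1+\lambda-\lambda\varepsilon)\,y.$$
Dividing by $y\le\lambda$ gives $\rho\ge\lambda+2-\lambda\varepsilon-(1+\lambda)\varepsilon/\lambda$. Now let $\varepsilon\to0$.

For (b), take $m_j=2^j$ and $r_j=2^{j-1}$, so that $e_j=2^{j-2}$ and $h_{k+1}<2^{k+1}$. Each of (7) and (8) gives $\lambda2^{k-1}\le\rho\,2^{k+1}$. ∎

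Definition 2 has two restrictions, and both are needed. First, every member must gain strictly. A bank with cash $K$ and debt $K$ has nothing to lose by giving one unit to a partner. The partner gains, and for large $K$ any rule with a bounded ratio must replace the unit.

Second, deals that save a member from default are allowed. Randomization does not remove this exception.

**Theorem 12.** Let $\beta\in[0,1)$ and $\lambda>0$. Suppose a randomized rule has $\mathbb E[WL]\le\rho\cdot OPT+\rho'$ on all networks without senior debts, for constants $\rho,\rho'\ge0$. Then in some network of four banks, a single loan strictly raises the expected values of both parties and the expected bailout spend.

*Proof sketch.* Two banks without cash owe each other large, slightly unequal sums. Their failure destroys nothing, so the rule spends almost nothing. A third bank then lends one of them a large amount. Failure is now so costly that the rule must usually close the gap, and lender and borrower share the proceeds. See Appendix C. ∎

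## 9 Conclusion

A public, deterministic and efficiently computable bailout rule can be abuse-proof and stay within a factor of the optimal welfare loss that does not depend on the network. For exact bailouts without senior debts, the best such factor is $\lambda+2$. With senior debts, $\lambda\ge1$ and fixed $\beta$, it is of order $\lambda$.

We have not determined the best constant with senior debts, or whether it must grow as $\beta\to1$. The best constant for rules that may pay more than the shortfall also remains open.

## A Proof of Lemma 3

Payments agree outside $D$, so
$$\hat a_u-a_u=-b_u+\sum_{v\in D}\pi_{v,u}(\hat q_v-q_v).$$
For $v\in D$, we have $\hat q_v\le\beta\hat a_v$ and $q_v=\beta a_v-R_v\le\min\{L_v,\beta a_v\}$. Hence
$$\hat q_v-q_v\le\beta(\hat a_v-a_v)^++R_v,\qquad q_v-\hat q_v\le\beta(a_v-\hat a_v)^+.$$
Take positive parts and sum over $u$, using $\sum_u\pi_{v,u}\le1$:
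$$\sum_{u\in N}(\hat a_u-a_u)^+\le\beta\sum_{v\in D}(\hat a_v-a_v)^++R(D),$$
$$\sum_{u\in N}(a_u-\hat a_u)^+\le\beta\sum_{v\in D}(a_v-\hat a_v)^++b(N).$$
These rearrange to (2) and (3). ∎

## B Running Time of the Clock Rule

We use two results from [GLS88]. A submodular function with efficiently computable rational values can be minimized in polynomial time. A rational linear program with constraints of polynomial size can be solved in polynomial time, given a polynomial-time separation oracle.

*Evaluating a plan.* Maximize $\sum_vq_v$ subject to $0\le q_v\le L_v$ for all $v$, and $q_v\le\beta(x_v+\sum_w\pi_{w,v}q_w)$ for $v\in D$. The fixed point $\hat q$ is feasible, and by monotonicity it dominates every feasible point. So it is the optimum.

*Step 1.* The function $\varphi$ is submodular with minimum $0$, so its zeros are closed under intersection. For each short bank $u$, minimize $\varphi$ over the sets containing $u$. If the minimum is $0$, find the smallest such zero by testing which banks can be excluded. Among the sets found, one of least size is a minimal ripe set.

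*Step 2.* Suppose the step starts at time $t_0$ with credits $c$ and shortfalls $\Delta$. Put $d_u=c_u+P(t_0)\Delta_u$ and $\theta=1/P(t)$. At time $t\ge t_0$,
$$\varphi(E)/P(t)=M(E\mid A)+\sum_{u\in E}\Delta_u-\theta\,d(E).$$
Here $d(E)>0$ exactly when $E$ contains a short bank. The step ends at the largest $\theta\le1$ for which this expression is nonnegative for all $E$. This is a linear program in one variable, and separation is submodular minimization.

*Size of the numbers.* Let $E_j$ be added at time $t_j$, with $t_0=0$ and $U_j=E_1\cup\dots\cup E_{j-1}$. Then
$$(1+\mu-t_j)\,M(E_j\mid U_j)=\sum_{i=1}^j(t_i-t_{i-1})\sum_{u\in E_j}\Delta_u(U_i).$$
This is a triangular linear system in the times, with coefficients of polynomial size. Its diagonal is nonzero, because $M(E_j\mid U_j)\ge0$ and $E_j$ contains a short bank. So all times and credits have polynomial size.

*The final payments.* By Lemma 7, exactly the banks in $A_\mu$ default, and they pay $q_v=(\beta a_v-s_v)^+$. This system is a monotone contraction. Its solution therefore minimizes $\sum_{v\in A_\mu}q_v$ subject to the linear constraints $q_v\ge0$ and $q_v\ge\beta a_v-s_v$. The injections follow from these payments. ∎

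## C Proof of Theorem 12

Fix $g>2\rho'/\lambda$, and then $K$ with $(1-\beta)K>2(2\rho\lambda g+\rho')$. In the network $G$, bank $u$ owes $K+2g$ to $v$, and $v$ owes $K$ to $u$. Bank $w$ has cash $K$ and owes $K$ to $z$. There is no other cash.

Without injections, $u$ defaults and pays at most $\beta K$, so $v$ defaults too. Each then pays $\beta$ times what it receives, so both have assets $0$. Thus $OPT(G)=0$, and the expected spend is at most $\rho'/\lambda$. The total market value is at most $K+b(N)$, and $z$ receives $K$. So the expected values of $v$ and $w$ are each at most $\rho'/\lambda<g/2$.

Now let $w$ lend its cash $K$ to $v$ in return for a debt of $K+g$. Injecting $2g$ into $u$ makes every bank solvent, so $OPT(G')\le2\lambda g$.

If $v$ defaults in $G'$, it has assets at least $K$. If $v$ is solvent and $u$ defaults, then $u$ has assets at least $K$. Either event costs at least $(1-\beta)K$. By Markov's inequality, both banks are solvent with probability at least $1/2$. In that case the spend is at least $2g$, and $v$ and $w$ each have value at least $g$. So both expected values are at least $g/2$, and the expected spend is at least $g$. All three are strictly larger than in $G$. ∎
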